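# Iterated Duals of Equilibrium Problems Without Concavity: Non-Termination and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Pini attach to an equilibrium problem dual problems that are again equilibrium problems. Their main theorems require the bifunction to be concave in its first argument, and under their assumptions the dual of the dual is the original problem. We show that without concavity the iterated duals, formed through the mirror bifunction, need never repeat. For an explicit polynomial variational inequality on a square, every bidual has strictly more solutions than the preceding one. This is impossible on an interval. For polynomial variational inequalities on the cube in $\mathbb R^8$, it is undecidable whether any bidual has a solution that the original problem lacks, and also whether the solution sets become constant. In these examples concavity holds once a single coordinate is fixed, and all the other assumptions of the theory are satisfied.

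*Keywords:* Equilibrium problems, Fenchel conjugation, bidual, biconvex hull, undecidability.

*2020 Mathematics Subject Classification:* 49J40, 49N15, 52A30, 03D35.

## 1. Introduction

Given a closed convex set $C$, a bifunction $f$ and a convex function $h$, the generalized equilibrium problem asks for $\bar x\in C$ with

$$f(\bar x,y)+h(y)\ge h(\bar x)\qquad\forall y\in C. \tag{EP}$$

Extending [5], Bianchi, Hadjisavvas and Pini [4] use the Fitzpatrick transform to define a bifunction $\Phi_f$ on the dual space. Combining it with the Minty mirror $\hat f(x,y)=-f(y,x)$, they obtain three dual equilibrium problems, (DEP), (MDEP) and (DMEP). In these, $h$ is replaced by $h^*(-\,\cdot)$, and $f$ by $\Phi_f$, $\widehat{\Phi_f}$ and $\Phi_{\hat f}$ respectively. For saddle bifunctions that vanish on the diagonal and satisfy semicontinuity and supercoercivity conditions, the three problems have the same solutions, and

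$$\Phi_{\hat f}=\widehat{\Phi_f} \tag{1}$$

[4, Propositions 5.1 and 5.4].

The most restrictive of these assumptions is the concavity of $f(\cdot,y)$. It typically fails for the bifunction $\langle Ax,y-x\rangle$ of a nonlinear variational inequality. For a continuous nonmonotone $A$ on a compact convex set, $\Phi_{\hat f}$ is the only one of the three dual bifunctions that still vanishes on the diagonal (Proposition 2.1). We therefore call (DMEP) *the dual problem*, and we study the sequence

$$f_0=f,\qquad f_{k+1}=\Phi_{\widehat{f_k}}.$$

The problem with bifunction $f_{2k}$ is the *$k$-th bidual*, and $S_k$ denotes its solution set.

Under the assumptions of [4] one has $f_2=f$. Without concavity one could still hope for an analogue of the identity $\psi^{***}=\psi^*$. The bidual, or at least some later bidual, would then be a relaxation of (EP) that duality reproduces exactly. We show that this is false immediately outside the saddle class.

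Let $\mathcal P_n$ be the set of operators on $\mathbb R^n$ of the form

$$Ax=M(x_1)\,x,$$

where $M(s)$ is a matrix of rational polynomials in one variable and $M(s)+M(s)^{\mathsf T}$ is positive semidefinite for every real $s$. Let $C$ be a cube centred at $0$, let $h$ be its indicator function, and let $f(x,y)=\langle Ax,y-x\rangle$ on $C\times C$. Then $0$ solves both (EP) and its Minty problem. If $M$ is constant, all the assumptions of the duality theorems in [4] hold. In general only concavity can fail, and $f(\cdot,y)$ is still concave in $(x_2,\dots,x_n)$ for fixed $x_1$. Our main results are the following.

* For an explicit $A\in\mathcal P_2$ we compute all the sets $S_k$ and find $S_0\subsetneq S_1\subsetneq S_2\subsetneq\cdots$. Identity (1) fails for every $f_k$ (Theorem 3.1). Strict growth of the solution sets at every step is impossible in dimension one (Proposition 2.2).
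* For $A\in\mathcal P_8$ with $S_0=\{0\}$, it is undecidable whether $S_k=\{0\}$ for all $k$, and whether $(S_k)$ is eventually constant. The first index at which a new solution appears has no computable bound (Theorem 4.3).

We know of no earlier study of these iterates. Duality for variational inequalities goes back to Mosco [10], whose dual is recovered, up to signs, from $\Phi_{\hat f}$ when $C=\mathbb R^n$ and $A$ is bijective. The duality of Attouch and Théra [1] is an involution for arbitrary operators, but it produces inclusions whose values need not be convex. The conjugations in [4] convexify these values, which leads to separately convex functions, studied as bipotentials in [6], and to the biconvex hulls of Aumann and Hart [2].

It is known that the biconvex hull of an abstract set can require infinitely many steps [2], and that the hull of a compact set need not be closed [9]. For finite sets and certain systems of directions, related hulls are nevertheless semialgebraic [3]. Our task is to produce and control such behaviour within the iterated conjugates of a single-valued polynomial operator. We borrow from Tartar's four-point configuration [14] the idea of supporting a cycle of segments by points on their prolongations. The encoding of Post's correspondence problem by affine contractions is standard; see Dube [7].

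Section 2 derives the basic properties of the iterates and reduces the computation of $S_k$ to geometry. Section 3 contains the planar example. Section 4 shows that biduals can follow the orbits of a finite system of diagonal affine contractions, and deduces undecidability.

## 2. Preliminaries

We identify $\mathbb R^n$ with its dual, and write $\iota_C$ and $\sigma_C$ for the indicator and support functions of $C$. For an extended real-valued bifunction $g$, the definitions in [4] are

$$\varphi_g(y,x^*)=\sup_x\big(\langle x^*,x\rangle+g(x,y)\big),\qquad \Phi_g(x^*,y^*)=\big(\varphi_g(\cdot,x^*)\big)^*(y^*).$$

In particular, $\varphi_{\hat g}(x,x^*)=g(x,\cdot)^*(x^*)$.

Throughout, $C\subset\mathbb R^n$ is compact and convex with nonempty interior, $A:C\to\mathbb R^n$ is continuous, and $h=\iota_C$. The bifunction $f$ equals $\langle Ax,y-x\rangle$ on $C\times C$ and is *lower normal* on $C$ in the sense of [4]. This means that it is real-valued on $C\times C$, equals $-\infty$ if $x\notin C$, and equals $+\infty$ if $x\in C$ and $y\notin C$. Two dualizations return $h$ to itself, so

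$$S_k=\{x\in C:\ f_{2k}(x,y)\ge0\ \ \forall y\in C\}.$$

Set

$$b_{2k}(x,x^*)=f_{2k}(x,\cdot)^*(x^*),\qquad b_{2k+1}(x,x^*)=f_{2k+1}(x^*,\cdot)^*(x).$$

The definitions give $f_{2k+1}(x^*,\cdot)=b_{2k}(\cdot,x^*)^*$ and $f_{2k+2}(x,\cdot)=b_{2k+1}(x,\cdot)^*$. Hence

$$b_{2k+1}(\cdot,x^*)=b_{2k}(\cdot,x^*)^{**},\qquad b_{2k+2}(x,\cdot)=b_{2k+1}(x,\cdot)^{**}, \tag{2}$$

starting from

$$b_0(x,x^*)=\begin{cases}\langle Ax,x\rangle+\sigma_C(x^*-Ax),&x\in C,\\ +\infty,&x\notin C.\end{cases} \tag{3}$$

Each $f_{2k}(x,\cdot)$ equals its biconjugate, so $f_{2k}(x,\cdot)=b_{2k}(x,\cdot)^*$.

By (2), the sequence $(b_k)$ decreases, and it has the following property.

**(M)** A minorant of $b_0$ with values in $]-\infty,+\infty]$ that is convex and lower semicontinuous in each of $x$ and $x^*$ is a minorant of every $b_k$.

From (3) and (M) we obtain a constant $c$ such that, for all $k$,

$$b_k(x,x^*)\ge\langle x^*,x\rangle,\qquad \iota_C(x)+\sigma_C(x^*)-c\le b_k(x,x^*)\le\iota_C(x)+\sigma_C(x^*)+c. \tag{4}$$

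If $f(\cdot,y)$ is concave for every $y\in C$, then $b_0(x,x^*)=\sup_{y\in C}(\langle x^*,y\rangle-f(x,y))$ is convex and lower semicontinuous. In that case $b_k=b_0$ for all $k$, and $f_2=f$. The next proposition describes the general case.

**Proposition 2.1.** *The following statements hold.*

(i) *Each $f_{2k}$ is lower normal on $C$ and vanishes on the diagonal of $C\times C$. Each $f_{2k+1}$ is real-valued and vanishes on the whole diagonal. All $f_k$ are convex and lower semicontinuous in the second argument.*

(ii) *$S_k=\{x:b_{2k}(x,0)\le0\}$ and $\operatorname{co}S_k\subseteq S_{k+1}$.*

(iii) *$\Phi_{f_{2k}}=\Phi_f$ for all $k$. If $\Phi_f$ vanishes on the diagonal, then $A$ is monotone.*

(iv) *If* (1) *holds with some $f_k$ in place of $f$, then the sequence $(S_j)$ is eventually constant.*

**Proof.** (i) Convexity and lower semicontinuity are clear. Conjugating the two-sided bound in (4) shows that $f_{2k}$ is lower normal, and that $f_{2k+1}(x^*,y^*)$ is within $c$ of $\sigma_C(y^*)-\sigma_C(x^*)$. The first inequality in (4) shows that all diagonal values are at most $0$.

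Since $(b_k)$ decreases, $f_{2k}\ge f$ and $f_{2k+1}\ge f_1$. Finally, $f(x,x)=0$ on $C$, and

$$f_1(x^*,x^*)=\max_{x\in C}\min_{y\in C}\langle Ax-x^*,y-x\rangle=0,$$

because a continuous variational inequality on a compact convex set has a solution [8].

(ii) The formula follows from $b_{2k}(x,0)=-\inf_y f_{2k}(x,y)$. The inclusion then follows from (2).

(iii) Since $f_{2k}(x,\cdot)=b_{2k}(x,\cdot)^*$, we have $\varphi_{f_{2k}}(y,y^*)=b_{2k}^*(y^*,y)$, where the conjugate is taken in both variables. By (M), all the $b_k$ have the same affine minorants, hence the same conjugate. This proves the first assertion.

The convex function $b_0^{**}$ satisfies

$$b_0^{**}(x,x^*)=\sup_{y^*}\big(\langle y^*,x\rangle+\Phi_f(y^*,x^*)\big)\ge\langle x^*,x\rangle+\Phi_f(x^*,x^*),$$

and $b_0^{**}(x,Ax)\le\langle Ax,x\rangle$ for $x\in C$. Suppose that $\Phi_f$ vanishes on the diagonal. Convexity at the midpoint of $(x,Ax)$ and $(y,Ay)$ gives

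$$\tfrac14\langle Ax+Ay,x+y\rangle\le\tfrac12\langle Ax,x\rangle+\tfrac12\langle Ay,y\rangle,$$

that is, $\langle Ax-Ay,x-y\rangle\ge0$.

(iv) If $f_{k+1}=\widehat{\Phi_{f_k}}$, then $b_{k+1}$ is, up to the order of the variables, the conjugate of $\varphi_{f_k}$ in both variables. It is thus convex and lower semicontinuous, and (2) gives $b_j=b_{k+1}$ for $j>k$. □

In two situations the solution sets stop growing at once.

**Proposition 2.2.** *If $A$ is monotone, then $S_k=S_0$ for all $k$. If $n=1$, then $S_k=\operatorname{co}S_0$ for all $k\ge1$.*

**Proof.** Let $A$ be monotone and $y\in C$. The affine function $(x,x^*)\mapsto\langle x^*,y\rangle+\langle Ay,x-y\rangle$ minorizes $b_0$, hence every $b_k$. So each $x\in S_k$ satisfies $\langle Ay,y-x\rangle\ge0$ for all $y\in C$. Letting $y$ tend to $x$ along segments gives $x\in S_0$.

Now let $n=1$, and let $x\in C$ with $x>\max S_0$. Choose $y$ with $\max S_0<y<x$. The function $A$ has no zero on $[y,\max C]$. It is positive at $\max C$, since that point is not a solution. Thus $A\ge m>0$ on this interval.

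For $s\in C$ and $t\in\mathbb R$, the number $b_0(s,t)-st$ is at least $0$ and at least $(As-t)(s-y)$. Therefore

$$b_0(s,t)\ge st+(s-y)^+(m-t)^+.$$

By (M), $b_{2k}(x,0)\ge m(x-y)>0$, so $x\notin S_k$. Points below $\min S_0$ are treated symmetrically. The reverse inclusion follows from Proposition 2.1(ii). □

For a set $Z$ in a product of two vector spaces, a *fibre* is the set of points of $Z$ with a prescribed first or second component. The set is *biconvex* if all its fibres are convex. Let $H_1Z$ be obtained by replacing each fibre with prescribed second component by its convex hull. Define $H_2Z$ likewise, with the first component prescribed.

**Lemma 2.3.** *Suppose that $0\in\operatorname{int}C$ and $\langle Ax,x\rangle\ge0$ on $C$. Put*

$$Z_0=\{(x,Ax):x\in C,\ \langle Ax,x\rangle=0\},\qquad Z_{2k+1}=H_1Z_{2k},\qquad Z_{2k+2}=H_2Z_{2k+1}.$$

*Then $Z_k$ is compact and is the zero set of $b_k$. Consequently, $S_k$ is compact and*

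$$S_k=\{x:(x,0)\in Z_{2k}\}.$$

**Proof.** Both terms in (3) are nonnegative, so $b_k\ge0$ by (M). Since $0\in\operatorname{int}C$, (4) provides a constant $c'$ with

$$\|z\|\le c'(1+b_k(z))\qquad\forall z\in\mathbb R^{2n}. \tag{5}$$

By (2) and (3), $b_k$ vanishes on $Z_k$. It therefore suffices to prove that

$$z_m\to z\ \text{ and }\ b_k(z_m)\to0\quad\Longrightarrow\quad z\in Z_k. \tag{6}$$

For $k=0$, this holds because $b_0$ is continuous on $C\times\mathbb R^n$ and $\sigma_C$ vanishes only at $0$.

Assume (6) for $k$, and let $z_m\to z$ with $b_{k+1}(z_m)\to0$. Call *frozen* the component that is held fixed in passing from $b_k$ to $b_{k+1}$. The biconjugate of a nonnegative function is the lower semicontinuous hull of its convex hull. Hence, by Carathéodory's theorem [12, Corollary 17.1.5], there are points $z_{m,0},\dots,z_{m,n}\in\operatorname{dom}b_k$, having the same frozen component as $z_m$, and convex weights $\lambda_{m,i}$ such that

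$$\sum_i\lambda_{m,i}z_{m,i}\to z,\qquad\sum_i\lambda_{m,i}b_k(z_{m,i})\to0.$$

Pass to a subsequence with $\lambda_{m,i}\to\lambda_i$ for all $i$. If $\lambda_i=0$, then $\lambda_{m,i}z_{m,i}\to0$ by (5). If $\lambda_i>0$, then $b_k(z_{m,i})\to0$. By (5) and the induction hypothesis, a further subsequence of $(z_{m,i})_m$ converges to a point of $Z_k$ with the same frozen component as $z$. So $z$ is a convex combination of such points, and $z\in Z_{k+1}$. □

The lemma applies to every $A\in\mathcal P_n$ on a cube centred at $0$. Note that $\bigcup_kZ_k$ is the smallest biconvex set containing $Z_0$.

## 3. A planar problem whose biduals all differ

Let $C=[-5,5]^2$ and $J(x_1,x_2)=(-x_2,x_1)$. Define

$$\rho(s)=\prod_{i=1}^5(s-i)^2,\qquad \kappa(s)=(s-2)(s-4)(s-5)\begin{pmatrix}1-s\\2\end{pmatrix},\qquad \tau(s)=(s-1)(s-3)(8s-39),$$

and

$$Ax=\rho(x_1)\,x+\langle\kappa(x_1),x\rangle\,\kappa(x_1)+\tau(x_1)\,Jx. \tag{7}$$

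The symmetric part of the corresponding matrix is $\rho I+\kappa\kappa^{\mathsf T}$, so $A\in\mathcal P_2$.

**Theorem 3.1.** *Let $A$ be given by* (7), *and put $\beta_j=3(2/3)^{j-1}$. Then*

$$S_0=\{(0,0),(1,0),(3,3)\},\qquad S_1=\operatorname{co}S_0,$$

*and for $j\ge1$,*

$$S_{2j}=S_{2j-1}\cup\big(\{4\}\times[\beta_j,4]\big),\qquad S_{2j+1}=\operatorname{co}\{(0,0),(1,0),(4,\beta_j),(4,4)\}.$$

*In particular, $S_k\subsetneq S_{k+1}$ for every $k$, and identity* (1) *fails for every $f_k$.*

**Proof.** Write $e_m=(1,m)$ and $[s,t]_m=(s\,e_m,\ t\,Je_m)$. If $s\ne0$, the first component of this point determines $s$ and $m$. If $t\ne0$, the second determines $t$ and $m$.

We have $\langle Ax,x\rangle=\rho(x_1)\|x\|^2+\langle\kappa(x_1),x\rangle^2$. This vanishes exactly at $(0,0)$, $(1,0)$, $(3,3)$ and on the lines $x_1=2,4,5$. At all these points $Ax=\tau(x_1)Jx$. Hence $S_0$ is as stated, and $Z_0$ consists of $S_0\times\{0\}$ and those points

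$$[2,46]_m,\qquad[4,-84]_m,\qquad[5,40]_m\qquad(m\in\mathbb R)$$

whose first component lies in $C$.

Let $U$ be the union of $\mathbb R^2\times\{0\}$ and all points $[s,t]_m$ with

$$(s,t)\in\big([2,5]\times\,]0,46]\big)\cup\big(\{4\}\times[-84,0[\big).$$

This set is biconvex and contains $Z_0$, so it contains every $Z_k$. In $U$, the only fibres with prescribed first component in which $t$ takes both signs lie over the points $4e_m$. Lemma 2.3 therefore gives

$$S_{k+1}=\operatorname{co}S_k\ \cup\ \{4e_m:\ [4,t]_m\in Z_{2k+1}\text{ for some }t>0\}. \tag{8}$$

We now identify the last set, with the convention $S_{-1}=\emptyset$.

Suppose first that $2e_m\notin\operatorname{co}S_{k-1}$. Then $[2,0]_m\notin Z_i$ for $i\le2k-1$. We claim that, for $i\le2k+1$,

$$[s,t]_m\in Z_i,\ t>0\quad\Longrightarrow\quad(s,t)\in\{(2,46)\}\cup\big(\{5\}\times\,]0,40]\big). \tag{9}$$

This holds for $i=0$. It is preserved by $H_1$, because the set on the right has at most one point at each level $t$.

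The operation $H_2$ is applied only to sets $Z_i$ with $i\le2k-1$. In such a set, the fibre over $2e_m$ has at most one point, the fibre over $5e_m$ has $0\le t\le40$, and the fibres over the other points $se_m$ have $t\le0$. So $H_2$ also preserves (9). Thus $4e_m$ is not in the last set of (8).

Suppose next that $2e_m\in\operatorname{co}S_{k-1}$ and $0\le m\le1$. Then $[2,0]_m\in Z_{2k-1}$. Combining this point with $[2,46]_m$ gives $[2,40]_m\in Z_{2k}$. Combining the result with $[5,40]_m$ gives $[4,40]_m\in Z_{2k+1}$.

By induction, every $S_k$ lies in $\{0\le x_2\le x_1\le4\}$, and

$$S_{k+1}=\operatorname{co}S_k\ \cup\ \{2x:\ x\in\operatorname{co}S_{k-1},\ x_1=2\}. \tag{10}$$

The line $x_1=2$ meets $\operatorname{co}S_0$ in $\{2\}\times[\beta_1/2,2]$. It meets $\operatorname{co}\{(0,0),(1,0),(4,\beta_j),(4,4)\}$ in $\{2\}\times[\beta_j/3,2]$, and $\beta_j/3=\beta_{j+1}/2$. The stated formulas now follow from (10) by induction.

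Finally, $S_0\ne S_1$, and for $j\ge1$,

$$(4,\beta_j)\in S_{2j}\setminus S_{2j-1},\qquad(2,\beta_j/3)\in S_{2j+1}\setminus S_{2j}.$$

The assertion about (1) follows from Proposition 2.1(iv). □

**Remark 3.2.** By Proposition 2.1(iii), these infinitely many equilibrium problems, with pairwise different solution sets, all have the same problem (DEP).

## 4. Undecidability of the bidual problems

We first show that operators in $\mathcal P_n$ can place prescribed affine pieces in $Z_0$.

**Lemma 4.1.** *Let $s_1,\dots,s_l$ be distinct nonzero rationals. For each $i$, let $E_i$ be a nonempty rational affine subspace of $\{v\in\mathbb R^m:v_1=s_i\}$, and let $\psi_i:E_i\to\mathbb R^m$ be a rational affine map. One can compute $A\in\mathcal P_{2m}$ such that*

$$\{(x,Ax):\langle Ax,x\rangle=0\}=\{(0,0)\}\cup\bigcup_i\big\{\big((v,0),(0,\psi_i(v))\big):v\in E_i\big\}.$$

**Proof.** Let $K_i$ be a rational $m\times m$ matrix whose kernel is the linear span of $E_i$. Since $s_i\ne0$, we have $E_i=\{v:v_1=s_i,\ K_iv=0\}$, and $\psi_i$ extends to a rational linear map $B_i$.

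By Lagrange interpolation, choose polynomial matrices with $K(s_i)=K_i$ and $B(s_i)=B_i$. Put $\rho(s)=\prod_i(s-s_i)^2$ and

$$M(s)=\begin{pmatrix}\rho(s)I+K(s)^{\mathsf T}K(s)&-B(s)^{\mathsf T}\\ B(s)&I\end{pmatrix}.$$

The symmetric part of $M(s)$ is positive semidefinite. For $x=(v,v')$,

$$\langle Ax,x\rangle=\rho(v_1)\|v\|^2+\|K(v_1)v\|^2+\|v'\|^2.$$

This vanishes exactly when $v'=0$ and $v\in\{0\}\cup\bigcup_iE_i$. At such points $Ax=(0,B(v_1)v)$. □

Let $F_1,\dots,F_r:\mathbb R^d\to\mathbb R^d$ be rational affine maps whose linear parts are diagonal, with diagonal entries in $]0,1[$. The *orbit* $O$ of $z_0\in\mathbb Q^d$ is the smallest set that contains $z_0$ and is mapped into itself by every $F_j$. Since the $F_j$ are contractions, $O$ is bounded, with a computable bound.

**Theorem 4.2.** *Let $F_1,\dots,F_r$ and $z_0$ be as above, let $L$ be a nonempty rational affine subspace of $\mathbb R^d$, and put $n=2d+4$ and $C=[-1,1]^n$. One can compute an operator $A\in\mathcal P_n$ and an injective affine map $\eta:\mathbb R^d\to\mathbb R^n$, whose first coordinate is a nonzero constant, such that*

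$$S_0=\{0\},\qquad\bigcup_kS_k=\operatorname{co}\big(\{0\}\cup\eta(O\cap L)\big).$$

**Proof.** We construct a biconvex network of segments with $r$ loops. A passage through loop $j$ replaces a label $z$ by $F_jz$, and a new solution appears when the label lies in $L$.

*Step 1: a planar figure.* Call the points $o=(0,0)$, $a_j=(j,0)$ and $c_j=(j,j^2)$, $1\le j\le r$, *nodes*. Call the segments $[o,a_r]$, $[a_j,c_j]$ and $[o,c_j]$ *edges*. Fix a rational $\varepsilon\in\,]0,1/r[$ not exceeding any diagonal entry of the linear parts of the $F_j$. Prolong each edge at both ends by $\varepsilon$ times its length.

Distinct prolonged edges meet only at nodes. Indeed, the prolongations of $[a_i,c_i]$ and $[o,c_j]$ can meet only at $(i,ij)$. This requires $i\le(1+\varepsilon)j$ and $j\le(1+\varepsilon)i$, hence $i=j$. For all other pairs, the supporting lines are disjoint or meet at a node. The nodes on a prolonged edge are its original endpoints and, in the case of $[o,a_r]$, the other points $a_j$.

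*Step 2: the network.* Let $V=\mathbb R^2\times\mathbb R^d$, and write points of $V\times V$ as $(p,u;\,q,u')$. For each *label* $z\in\mathbb R^d$ and each $j$, define the following *arcs*.

| Arc | Start $P$ | End $Q$ |
|---|---|---|
| $\gamma^1(z)$ | $(o,z;\ o,z)$ | $(a_r,z;\ o,z)$ |
| $\gamma^2_j(z)$ | $(a_j,z;\ o,z)$ | $(a_j,z;\ c_j,z)$ |
| $\gamma^3_j(z)$ | $(a_j,z;\ c_j,z)$ | $(c_j,F_jz;\ c_j,z)$ |
| $\gamma^4_j(z)$ | $(c_j,F_jz;\ c_j,z)$ | $(c_j,F_jz;\ a_j,F_jz)$ |
| $\gamma^5_j(z)$ | $(c_j,F_jz;\ a_j,F_jz)$ | $(o,F_jz;\ a_j,F_jz)$ |
| $\gamma^6(z)$ | $(o,z;\ a_r,z)$ | $(o,z;\ o,z)$ |

An arc consists of the points $(1-\lambda)P+\lambda Q$ with $0\le\lambda\le1+\varepsilon$. Its *body* is the part with $\lambda\le1$, its *tail* is the part with $\lambda>1$, and its *tip* is the point with $\lambda=1+\varepsilon$. The second component $(q,u')$ is constant on arcs of types 1, 3, 5. The first component $(p,u)$ is constant on arcs of types 2, 4, 6.

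For a fixed type, index $j$ and parameter $\lambda$, each of $u$ and $u'$ is a bijective affine function of $z$. This is because $1-\lambda+\lambda\mu\ge\varepsilon^2$ whenever $\varepsilon\le\mu<1$ and $0\le\lambda\le1+\varepsilon$.

Let $N$ be the union of all tails and of all bodies whose label is in $O$. We show that $N$ is biconvex.

First prescribe $(p,u)$. If $p$ is not a node, Step 1 shows that $p$ determines the type, the index and $\lambda$. Then $u$ determines the label, so the fibre has at most one point.

If $p$ is $a_j$, $c_j$ or $o$, let $\gamma$ be $\gamma^2_j(u)$, $\gamma^4_j(F_j^{-1}u)$ or $\gamma^6(u)$, respectively. By the table, any point of another arc with first component $(p,u)$ lies on the bodies of both that arc and $\gamma$. The two arcs have the same label, except when $\gamma^5_j(F_j^{-1}u)$ meets $\gamma^6(u)$. In every case, if the other label is in $O$, then so is the label of $\gamma$. The fibre is therefore $\gamma$ or its tail.

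Now prescribe $(q,u')$. If $q$ is not a node, the fibre again has at most one point.

If $q$ is $o$, $c_j$ or $a_j$, let $\gamma$ be $\gamma^1(u')$, $\gamma^3_j(u')$ or $\gamma^5_j(F_j^{-1}u')$, respectively. Any point of another arc with second component $(q,u')$ lies on the bodies of both that arc and $\gamma$. The labels agree, except when $\gamma^6(u')$ passes through the end $Q$ of $\gamma^5_j(F_j^{-1}u')$. The fibre is therefore $\gamma$, its tail, or the closure of its tail. All these sets are convex.

*Step 3: testing membership in $L$.* Put $p_0=(1/3,0)$, $p_1=(2/3,0)$, $e=(0,-1)$ and $\omega=(e,0)\in V$. Define

$$v_z=(p_1,z),\qquad w_z(t)=\big((1-t)e,\ tz\big),\qquad\Sigma=\operatorname{co}\big(\{\omega\}\cup\{v_z:z\in O\cap L\}\big).$$

Thus $w_z(0)=\omega$, and $(v_z,w_z(1))$ lies on the body of $\gamma^1(z)$. Let $N'$ be the union of $N$ and the three sets

$$\Sigma\times\{\omega\},\qquad\{(v_z,w_z(t)):z\in L,\ -1\le t<0\},\qquad\{(v_z,w_z(t)):z\in O\cap L,\ 0<t<1\}.$$

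In $N$, a point $p$ with negative ordinate occurs only on tails of type 5, where its abscissa is negative. A point $q$ with negative ordinate occurs only on tails of type 4, where its abscissa is at least $1$. So no point of $N$ has $p\in[e,p_1[$, or $q=(1-t)e$ with $t<1$. The fibres of $N'$ that differ from those of $N$ are therefore the following.

* The fibre with second component $\omega$ is $\Sigma\times\{\omega\}$.
* A fibre with second component $w_z(t)$, where $t<1$ and $t\ne0$, has at most one point, since $w_z(t)$ determines $t$ and $z$.
* A fibre with first component $(p,u)\in\Sigma$, where $p\ne p_1$, has one point.
* A fibre with first component $v_z$, where $z\in L$, is $\{(v_z,w_z(t)):t\in I\}$. Here $I=[-1,1]$ if $z\in O$. Otherwise $I$ is $[-1,0[$ or $[-1,0]$.

Hence $N'$ is biconvex.

*Step 4: the operator.* Let $Y\subset N'$ consist of

* the point $(\omega,\omega)$;
* the point $(p_0,z_0;\,o,z_0)$;
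* the points $(v_z,w_z(-1))$ with $z\in L$;
* the tips of all arcs, grouped into one family for each type and index.

On each of these finitely many families $p$ is constant. Its values are

$$e,\quad p_0,\quad p_1,\quad(1+\varepsilon)a_r,\quad a_j,\quad\big(j,(1+\varepsilon)j^2\big),\quad c_j,\quad-\varepsilon c_j,\quad o,$$

and they are pairwise distinct. Each family is the graph of a rational affine map on a rational affine subspace of $\{p\}\times\mathbb R^d$. For the tips this uses the bijectivity noted in Step 2.

Choose a rational linear functional $\ell$ on $\mathbb R^2$ that is injective on the listed points. Choose a rational affine bijection $\Theta:V\to\mathbb R^{d+2}$ with $\Theta\omega=0$, whose first coordinate is a nonzero multiple of $\ell(p-e)$. Since $O$ has a computable bound, we can scale $\Theta$ so that it maps the first components of all arcs with label in $O$ into $[-\frac12,\frac12]^{d+2}$. Put

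$$\Psi(v,w)=\big((\Theta v,0),(0,w-\omega)\big),\qquad\eta(z)=(\Theta v_z,0).$$

Then $\eta$ has the required form, and Lemma 4.1 yields $A\in\mathcal P_n$ with

$$Z_0=\Psi(Y)\cap(C\times\mathbb R^n).$$

The only point of $Y$ with second component $\omega$ is $(\omega,\omega)$, so $S_0=\{0\}$.

Since $\Psi$ is a product of two injective affine maps, $\Psi(N')$ is biconvex. It therefore contains every $Z_k$, and Lemma 2.3 gives

$$\bigcup_kS_k\subseteq\Theta(\Sigma)\times\{0\}=\operatorname{co}\big(\{0\}\cup\eta(O\cap L)\big).$$

*Step 5: the reverse inclusion.* The set $W=\Psi^{-1}(\bigcup_kZ_k)$ is biconvex and contains the tip of every arc with label in $O$. So if $W$ contains a point of such an arc, it contains the part of the arc from that point onwards.

Suppose that $z\in O$ and $(p_0,z;\,o,z)\in W$. Following in turn the arcs

$$\gamma^1(z),\ \gamma^2_j(z),\ \gamma^3_j(z),\ \gamma^4_j(z),\ \gamma^5_j(z),\ \gamma^6(F_jz),\ \gamma^1(F_jz),$$

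we find that $(p_0,F_jz;\,o,F_jz)\in W$. By induction from $z_0$, we have $(p_0,z;\,o,z)\in W$ for every $z\in O$. Continuing along $\gamma^1(z)$ gives $(v_z,w_z(1))\in W$.

If $z\in O\cap L$, then $(v_z,w_z(-1))\in W$ as well, so the midpoint $(v_z,\omega)$ belongs to $W$. Since also $(\omega,\omega)\in W$, biconvexity gives $\Sigma\times\{\omega\}\subseteq W$. Lemma 2.3 completes the proof. □

We use Post's theorem [11] in the following form. No algorithm decides, given pairs $(\alpha_j,\alpha'_j)$, $1\le j\le r$, of nonempty words over a two-letter alphabet, whether there is a *match*, that is, a nonempty sequence $j_1,\dots,j_m$ with

$$\alpha_{j_1}\cdots\alpha_{j_m}=\alpha'_{j_1}\cdots\alpha'_{j_m}.$$

**Theorem 4.3.** *Let $C=[-1,1]^8$, and consider operators $A\in\mathcal P_8$ with $S_0=\{0\}$, given by their coefficients.*

(i) *No algorithm decides whether $S_k=\{0\}$ for all $k$.*

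(ii) *No algorithm decides whether $(S_k)$ is eventually constant.*

(iii) *There is no computable function $A\mapsto k(A)$ such that $S_{k(A)}=\{0\}$ implies $S_k=\{0\}$ for all $k$.*

**Proof.** Take the alphabet $\{1,2\}$, and let $\nu(\alpha)$ be the number with ternary expansion $0.\alpha$. The map $\nu$ is injective, and $\nu(\alpha\alpha')=\nu(\alpha)+3^{-|\alpha|}\nu(\alpha')$.

Given an instance of Post's problem and an index $i$, apply Theorem 4.2 with $d=2$,

$$F_j(s,t)=\big(\nu(\alpha_j)+3^{-|\alpha_j|}s,\ \ \nu(\alpha'_j)+3^{-|\alpha'_j|}t\big),\qquad z_0=F_i(0,0),$$

and $L=\{(t,t):t\in\mathbb R\}$. The orbit consists of the points

$$\big(\nu(\alpha_{j_1}\cdots\alpha_{j_m}),\ \nu(\alpha'_{j_1}\cdots\alpha'_{j_m})\big),\qquad m\ge1,\quad j_m=i.$$

If no match ends in $i$, then $O\cap L=\emptyset$, and $S_k=\{0\}$ for all $k$.

If some match ends in $i$, then $O\cap L\ne\emptyset$. For any $(t,t)\in O\cap L$, writing the corresponding match twice gives $(t',t')\in O\cap L$ with $t'>t$. So the bounded set $\operatorname{co}(O\cap L)$ is not closed. Its image under $\eta$ is the intersection of $\bigcup_kS_k$ with a hyperplane $x_1=\text{const}$, so $\bigcup_kS_k$ is not closed either. Each $S_k$ is compact, and hence $(S_k)$ is not eventually constant.

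An algorithm as in (i) or (ii), applied for $i=1,\dots,r$, would thus solve Post's problem.

For (iii), Carathéodory's theorem lets us write, from $A$ and $k$, a first-order formula over the ordered field of reals that defines $Z_{2k}$. By Tarski's decision procedure [13], the equality $S_k=\{0\}$ is decidable for each given $k$. A function as in (iii) would therefore contradict (i). □

**Remark 4.4.** The solution sets need not converge to that of the limit bifunction $f_\infty=\sup_kf_{2k}$. In Theorem 4.2 take $d=r=1$, $F_1z=z/2$, $z_0=1$ and $L=\{0\}$. Then $S_k=\{0\}$ for every $k$.

The nonnegative function $b_\infty=\inf_kb_k$ is convex in each variable and finite on $C\times\mathbb R^n$. It is therefore continuous on $\operatorname{int}C\times\mathbb R^n$ [12, Theorem 10.7]. By Step 5 it vanishes at $\Psi(v_z,w_z(1))$ for $z=2^{-m}$, hence also for $z=0$. It vanishes at $\Psi(v_0,w_0(-1))\in Z_0$ as well, so $b_\infty(\eta(0),0)=0$ by convexity. Since $f_\infty(x,y)\ge-b_\infty(x,0)$, the nonzero point $\eta(0)$ solves the limit problem, although it solves no bidual.

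**Remark 4.5.** In Theorem 4.3 the dimension is fixed, while the degree of $A$ grows with the number of pairs of words. We do not know the smallest dimension in which the theorem holds. Nor do we know whether the solution sets can grow forever for an affine nonmonotone operator on a polytope.

## References

[1] H. Attouch, M. Théra: *A general duality principle for the sum of two operators*, J. Convex Analysis 3 (1996) 1–24.

[2] R. J. Aumann, S. Hart: *Bi-convexity and bi-martingales*, Israel J. Math. 54 (1986) 159–180.

[3] S. Basu, H. Amini Khorasgani, H. K. Maji, H. H. Nguyen: *Solving polynomial inequalities over spaces of convex sets and applications*, arXiv:2608.07794 (2026).

[4] M. Bianchi, N. Hadjisavvas, R. Pini: *Dual equilibrium problems in reflexive Banach spaces*, J. Convex Analysis 33 (2026) 543–560.

[5] M. Bianchi, R. Pini: *A note on Fenchel duality for equilibrium problem*, Minimax Theory Appl. 8 (2023) 409–422.

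[6] M. Buliga, G. de Saxcé, C. Vallée: *Existence and construction of bipotentials for graphs of multivalued laws*, J. Convex Analysis 15 (2008) 87–104.

[7] S. Dube: *Undecidable problems in fractal geometry*, Complex Systems 7 (1993) 423–444.

[8] P. Hartman, G. Stampacchia: *On some non-linear elliptic differential-functional equations*, Acta Math. 115 (1966) 271–310.

[9] J. Kolář: *Non-compact lamination convex hulls*, Ann. Inst. H. Poincaré Anal. Non Linéaire 20 (2003) 391–403.

[10] U. Mosco: *Dual variational inequalities*, J. Math. Anal. Appl. 40 (1972) 202–206.

[11] E. L. Post: *A variant of a recursively unsolvable problem*, Bull. Amer. Math. Soc. 52 (1946) 264–268.

[12] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[13] A. Tarski: *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley (1951).

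[14] L. Tartar: *Some remarks on separately convex functions*, in: *Microstructure and Phase Transition*, IMA Vol. Math. Appl. 54, Springer, New York (1993) 191–204.
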